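\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathcal E}
\def\SS{\mathcal S}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title[Control of travelling walls in dimension two]
{Control of travelling walls in a two dimensional uniaxial ferromagnet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a straight domain wall driven by a uniform field $\delta(t)$ along
the easy axis, for the two dimensional Landau-Lifschitz equation with
uniaxial anisotropy and no nonlocal stray field. We assume that
$\sup|\delta|<1$ and that perturbations are smooth and localized. If the
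perturbation is small in $H^1$, the wall follows every such control, as it
does in a nanowire. If only its energy is small, every wall travelling at
a nonzero constant speed is unstable. In terms of a second order energy,
this happens in dimension two and not in dimensions one and three. We also
consider the least time needed to move the wall by a distance $D$ while
perturbations of a fixed small energy, introduced at any instant, are
amplified by at most a fixed large factor. This time is $D^{4/3+o(1)}$ as
$D\to\infty$, and is exactly of order $D^{4/3}$ among constant controls.
The proofs rest on a reduction to a complex Burgers equation whose
nonlinearity is multiplied by the control.
\end{abstract}

\maketitle

\section{Introduction and main results}

In micromagnetism, the state of a ferromagnet is a unit vector field $u$,
the magnetic moment. It precesses around an effective field and relaxes
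towards it, according to the Landau-Lifschitz equation
\begin{equation}\label{LL}
u_t=-\beta\,u\wedge h_\delta(u)-u\wedge(u\wedge h_\delta(u)),\qquad
h_\delta(u)=\Delta u-u_2e_2-u_3e_3+\delta(t)e_1 .
\end{equation}
Here $(e_1,e_2,e_3)$ is the canonical basis of $\R^3$, $\beta\in\R$ is
fixed, and the space variable is $(x,y)\in\R\times\R^{d-1}$. The intensity
$\delta(t)$ of the applied field is the control. For $d=1$, \eqref{LL}
describes a nanowire. For $d=2$, it describes a thin film whose easy axis
$e_1$ is perpendicular to its plane, with the stray field replaced by its
local approximation.

Let $R_\theta$ be the rotation of angle $\theta$ around $e_1$, and set
$$M_0(x)=\Big(\tanh x,\ 0,\ \frac1{\cosh x}\Big),\qquad
s(t)=\int_0^t\delta(t')\,dt'.$$
For every control and all $\theta,\sigma\in\R$, the \emph{travelling wall}
\begin{equation}\label{wall}
U(t,x,y)=R_{\theta+\beta s(t)}M_0(x-\sigma+s(t))
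\end{equation}
solves \eqref{LL} (see \cite{GRS}).

In dimension one, the static wall is stable \cite{CL}. Carbou, Labb\'e and
Tr\'elat \cite{CLT} proved, for $\beta=1$, that a small piecewise constant
control carries all states near one wall to a neighborhood of a wall with
any other position. The size of the neighborhood does not depend on the
distance to be covered, and the time needed is proportional to this
distance. They left the two dimensional case as an open question.
Stability in the nanowire has since been established for constant fields up
to the optimal size \cite{J}, and in the energy space for small time
dependent fields \cite{CI}; see also \cite{GGRS}. The closest result that
we know in higher dimension is the stability of the static wall in a three
dimensional local model \cite{C3}.

In this article we treat the case $d=2$. We fix $\delta_0\in(0,1)$, and call
\emph{admissible} a measurable control with $|\delta(t)|\le\delta_0$. The
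bound is natural, since one of the states $\pm e_1$ is linearly unstable
under a constant field $|\delta|>1$. Constants may always depend on $\beta$
and $\delta_0$. Initial data are taken in the set $\SS$ of maps
$u:\R^d\to S^2$ such that, for some $\theta$ and $\sigma$,
$u-R_\theta M_0(x-\sigma)$ belongs to $H^k(\R^d)$ for every $k$.

The answer depends on how perturbations are measured. For the $H^1$ norm it
is positive.

\begin{theorem}\label{thm1}
Let $d=2$. There exist $\eps_0,C>0$ such that, for every admissible
control, every wall \eqref{wall}, and every $u(0)\in\SS$ with
$\|u(0)-U(0)\|_{H^1}\le\eps_0$, the solution of \eqref{LL} is global and
$$\sup_{t\ge0}\|u(t)-U(t)\|_{H^1}\le C\|u(0)-U(0)\|_{H^1},\qquad
\|u(t)-U(t)\|_{H^2}\underset{t\to+\infty}{\longrightarrow}0 .$$
\end{theorem}

In particular the control law of \cite{CLT} applies to a film, and there is
no residual shift of the position or of the angle.

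The hypothesis of Theorem \ref{thm1} excludes a long wall with a gentle
undulation of its position or angle, although such an undulation costs
almost no energy. Set
$$N=e_1-u_1u,\qquad Q=u_x-N,\qquad P=u_y .$$
The energy of $u$ in excess of that of a straight wall is
$$\E(u)=\int\Big(\frac12\int\big(|u_x|^2+|u_y|^2+u_2^2+u_3^2\big)dx-2\Big)dy
=\frac12\int_{\R^d}\big(|Q|^2+|P|^2\big).$$
We also use the second order energy
$$\E_2(u)=\int_{\R^d}\big(|Q|^2+|P|^2+|\nabla Q|^2+|\nabla P|^2\big),$$
where $\nabla$ denotes the part of the derivative which is tangent to the
sphere. In dimension one, smallness of $\E$ (resp.\ $\E_2$) means closeness
to some wall in $H^1$ (resp.\ $H^2$). Thus these quantities provide a
second extension of the hypotheses of \cite{CLT,CI}, and for this one
dimension two is exceptional.

\begin{theorem}\label{thm2}
\begin{itemize}
\item[(i)] Let $d=1$ or $d=3$. There exist $\eps_0,C>0$ such that, for
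every admissible control and every $u(0)\in\SS$ with
$\E_2(u(0))\le\eps_0^2$, the solution is global and
$\E_2(u(t))\le C\E_2(u(0))$ for all $t\ge0$.
\item[(ii)] Let $d=2$, and let $\delta$ be constant with $0<|\delta|<1$.
For every $\eps>0$ there exist $T>0$ and a smooth solution on $[0,T]$, with
$u(0)\in\SS$, such that $\E_2(u(0))\le\eps$ and $\E(u(T))\ge1/\eps$.
\end{itemize}
\end{theorem}

For $\delta=0$ the energy is nonincreasing, so the instability is caused by
the motion, however slow. This raises the question of which controls move
the wall safely.

\begin{definition}
Let $d=2$. An admissible control is \emph{$(\eps,K)$-robust} on $[0,T]$ if,
for every $t_0\in[0,T]$ and every $u(t_0)\in\SS$ with
$\E(u(t_0))\le\eps^2$, the solution exists on $[t_0,T]$ and satisfies
$\E(u(t))\le K\eps^2$ on this interval.
\end{definition}

Robustness is governed by the H\"older seminorms of the path of the wall,
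$$[s]_\gamma=\sup_{0\le t'<t\le T}\frac{|s(t)-s(t')|}{(t-t')^\gamma},$$
and the critical exponent is $3/4$.

\begin{theorem}\label{thm3}
Let $d=2$. The constants below do not depend on $T$.
\begin{itemize}
\item[(i)] There exist $\eps_0,c_0>0$ and $K_0\ge1$ such that, for
$0<\eps\le\eps_0$, every admissible control with $\eps[s]_{3/4}\le c_0$ is
$(\eps,K_0)$-robust.
\item[(ii)] For $K\ge1$ and $\gamma\in(\frac34,1)$ there exists
$C(K,\gamma)$ such that, for $0<\eps\le1$, every $(\eps,K)$-robust control
satisfies
$$\eps^{4(1-\gamma)}[s]_\gamma\le C(K,\gamma).$$
For constant controls this also holds with $\gamma=\frac34$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $d=2$, $0<\eps\le\eps_0$ and $K\ge K_0$. For $D>0$, let $T_*(D)$ be the
infimum of the times $T$ for which some $(\eps,K)$-robust control on
$[0,T]$ has $|s(T)|=D$. Then, for every $\eta\in(0,\frac13)$,
$$c(K,\eta)\,D\,(1+\eps^4D)^{\frac13-\eta}\le T_*(D)\le
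C\,D\,(1+\eps^4D)^{\frac13},$$
with $c(K,\eta)>0$. The upper bound is achieved by a constant control. If
only constant controls are allowed, the lower bound holds with $\eta=0$.
\end{corollary}

Hence no admissible control, however oscillating, improves the exponent
$4/3$. The constant control does transport the perturbed wall: for
$T\ge1$, each of its sections moves by $D$ up to an error
$O(\eps T^{1/4})$ (Remark \ref{rempos}).

Let us describe the mechanism. If $u$ is close to
$R_{\theta(t,y)}M_0(x-\sigma(t,y))$, the complex slope
$p=-(\sigma_y+i\theta_y)$ approximately satisfies
\begin{equation}\label{formal}
p_t=(1-i\beta)p_{yy}+\delta(t)\,pp_y,\qquad \E\approx\|p\|_{L^2}^2 .
\end{equation}
For real $p$ the nonlinear term would not change the $L^2$ norm, but for
complex $p$ it does. The wavelengths which survive until time $T$ are of
order $\sqrt T$ or more. At that scale, the ratio of the nonlinear effect
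to the diffusive one is $\eps DT^{-3/4}$, which gives the exponent $4/3$.
We justify \eqref{formal} with error bounds which hold on arbitrarily long
time intervals and require no regularity of the control.

Several ingredients have a history. The description of a wall by a position
and an angle is classical in physics \cite{MS}. Transverse diffusion and
real Burgers equations are familiar for reaction-diffusion fronts
\cite{HS,K,LX}, and Theorem \ref{thm1} is in the spirit of \cite{K,LX}.
Pol\'a\v cik and \v Sver\'ak \cite{PS} proved blow-up for the complex
Burgers equation by the Cole-Hopf transformation, which is not available
for a variable $\delta$. We use instead data with a one-sided spectrum, as
Li and Sinai \cite{LS} did for the complex Navier-Stokes system, and the
growth of the second Picard iterate, as in \cite{BT}. The corrugation
instabilities of precessing walls studied in \cite{Kh,PRK} are of another
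kind: they are linear, and come from terms which break the rotation
invariance and are absent from \eqref{LL}.

Some questions remain open. We do not know whether the loss $\eta$ can be
removed for general controls. Our lower bound for nonconstant controls uses
perturbations introduced at times $t_0$ which may be positive. Finally,
Theorem \ref{thm2} (ii) concerns the total energy of a long wall, and we do
not prove that defects such as Bloch lines are created.

\section{Proof of the theorems}

We first write the equation in terms of $P$ and $Q$, which yields the
stability results. We then derive \eqref{formal}, and use it to prove both
robustness and instability.

We write $A\lesssim B$ for $A\le CB$. The $L^2$ and $L^4$ norms in the space
variables are denoted $\|\cdot\|$ and $\|\cdot\|_4$, and $\|\cdot\|_x$ is
the $L^2$ norm in $x$ at fixed $y$. Controls are extended by zero when
needed.

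\subsection{Expression of the system in adapted variables}

For a vector field $Z$ tangent to $S^2$ along $u$, set $JZ=u\wedge Z$.
Complex numbers act on such fields by $iZ=JZ$, and
$$\langle Y,Z\rangle=Y\cdot Z+i\,Y\cdot JZ$$
is a Hermitian product, linear in $Y$. The derivative $\nabla$ commutes
with $J$, and
\begin{equation}\label{curv}
\nabla_jN=-u_1\partial_ju,\qquad
[\nabla_j,\nabla_k]Z=(\partial_ku\cdot Z)\partial_ju
-(\partial_ju\cdot Z)\partial_ku .
\end{equation}
Sobolev norms of tangent fields are defined with $\nabla$. Since
$|\partial|Z||\le|\nabla Z|$, the usual embeddings of $H^1$ hold, as well
as the inequality $\|Z\|_4^2\lesssim\|Z\|\|\nabla Z\|$ when $d=2$.

Set $a=1-i\beta$, $\ell=\nabla_x+u_1$ and $\ell^*=-\nabla_x+u_1$. These
operators are nonlinear versions of those in \cite{CL,CLT}. Since
$|N|^2=1-u_1^2$ and $\partial_xu_1=|N|^2+N\cdot Q$,
\begin{equation}\label{ell}
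\ell N=-u_1Q,\qquad \ell P=\nabla_yQ,\qquad
\ell\ell^*=-\nabla_x^2+1+N\cdot Q .
\end{equation}
Equation \eqref{LL} becomes
\begin{equation}\label{eq}
u_t=a(\tau+\delta N),\qquad
\tau=\nabla_xu_x+\nabla_yu_y+u_1N=-\ell^*Q+\nabla_yP .
\end{equation}
In \eqref{eq} and \eqref{elltau}, terms with two $y$-derivatives are summed
over $y_1,y_2$ if $d=3$, and are absent if $d=1$. Differentiation gives
\begin{equation}\label{QP}
\nabla_tQ=\ell u_t=a(\ell\tau-\delta u_1Q),\qquad
\nabla_tP=\nabla_yu_t=a(\nabla_y\tau-\delta u_1P).
\end{equation}
By \eqref{curv} and \eqref{ell},
$\ell\nabla_yP=\nabla_y^2Q+|P|^2u_x-(u_x\cdot P)P-(N\cdot P)P$. Moreover
$2(N\cdot P)P-|P|^2N=\langle P,N\rangle P$. With
$\nabla^2=\nabla_x^2+\nabla_y^2$, we obtain
\begin{equation}\label{elltau}
\ell\tau=\nabla^2Q-Q-\langle P,N\rangle P+\Gamma,\qquad
|\Gamma|\lesssim|Q|^2+|P|^2|Q| .
\end{equation}

By the invariances of the equation, we may assume that the wall underlying
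$u$ is \eqref{wall} with $\theta=\sigma=0$. Set
$$v(t,x,y)=R_{-\beta s(t)}u(t,x-s(t),y),\qquad w=v-M_0 .$$
Using the same letters for the fields associated with $v$, which have the
same norms, we have $v_t=a\tau-\delta Q$. As $-\tau$ is the gradient of
$\E$,
\begin{equation}\label{energy}
\E'=-\|\tau\|^2+\delta\int\tau\cdot Q\le-\tfrac12\|\tau\|^2+\tfrac12\|Q\|^2 .
\end{equation}

\begin{remark}\label{local}
The local theory is the standard one for regular solutions (see
\cite{CF,C3}), and we recall what is needed. The equation for $w$ is the
parabolic system
\begin{equation}\label{eqw}
w_t=\Delta w-\beta(M_0+w)\wedge\Delta w+B(t,x,w,\partial w),
\end{equation}
where $B$ is a polynomial in $(w,\partial w)$ without constant term, of
degree two in $\partial w$. Its coefficients do not depend on $y$, and are
bounded together with their $x$-derivatives. Data in $\SS$ have a unique
maximal solution, with $w$ continuous in every $H^k$. The antisymmetry of
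the cross product and the Moser inequalities give
$$\frac d{dt}\|w\|_{H^k}^2+\|\partial w\|_{H^k}^2\le
C_k(1+\|\partial w\|_\infty^2)\|w\|_{H^k}^2 .$$
For $d\le3$ one has
$\|\partial w\|_\infty^2\lesssim\|w\|_{H^2}\|w\|_{H^3}$. Taking first $k=2$
and then any $k$, we see that the solution persists while $\|w\|_{H^2}$ is
bounded. Now $w_y=P$ and $w_x=Q+N(v)-N(M_0)$, so that
\begin{equation}\label{H2}
\|w\|_{H^1}\lesssim\|w\|+\E^{1/2}\lesssim\|w\|_{H^1},\qquad
\|w\|_{H^2}\lesssim\|w\|+\E_2^{1/2}+\E_2 .
\end{equation}
Since $\|w_t\|\lesssim\E_2^{1/2}$, the solution persists while $\E_2$ is
bounded.
\end{remark}

We record the basic estimates. Assume that $d=2$ and $\E$ is small, or that
$d\le3$ and $\E_2$ is small. In both cases $\|Q\|_4^2$ is at most a small
multiple of $\|Q\|_{H^1}$, and
$$\int(|P|^2+|\Gamma|)|Q|\lesssim
\|P\|_4^2(\|Q\|+\|Q\|_4^2)+\|Q\|\|Q\|_4^2 .$$
Take the scalar product with $Q$ of \eqref{elltau} and of the first
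equation in \eqref{QP}. Since $\re a=1$ and $1+\delta u_1\ge1-\delta_0$, we
get, for some $c>0$,
\begin{gather}
\|Q\|_{H^1}\lesssim\|\tau\|+\|P\|_4^2,\label{Qell}\\
\frac d{dt}\|Q\|^2+c\|Q\|_{H^1}^2\lesssim\|P\|_4^2(\|Q\|+\|Q\|_4^2).
\label{Qpar}
\end{gather}
By Young's inequality, \eqref{Qpar} gives
$\int_0^t\|Q\|^2\lesssim\E(0)+\int_0^t\|P\|_4^4$. Then \eqref{energy} yields
\begin{equation}\label{key}
\E(t)+\int_0^t\|\tau\|^2\lesssim\E(0)+\int_0^t\|P\|_4^4 .
\end{equation}
Finally, by \eqref{curv} and \eqref{eq},
$$\nabla_t\tau=-\ell^*\nabla_tQ+\nabla_y\nabla_tP
+O\big((|Q|+|Q|^2+|P|^2)(1+|\tau|)\big).$$
Set $g=\|Q\|+\|Q\|_4^2+\|P\|_4^2$. Multiplying by $\tau$, integrating by
parts and using \eqref{QP}, we obtain
\begin{equation}\label{tau}
\frac d{dt}\|\tau\|^2+c\|\nabla\tau\|^2\lesssim
\E+\|\tau\|^2+g\,(\|\tau\|+\|\tau\|_4^2).
\end{equation}

\subsection{Stability properties, and proof of Theorems \ref{thm1} and
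\ref{thm2} (i)}

The dimension enters through the last term of \eqref{key}.

\begin{proof}[Proof of Theorem \ref{thm2} (i)]
We treat $d=3$; for $d=1$ take $P=0$. Consider a time interval starting at
$0$ on which $\E_2\le\eta^2$, with $\eta$ small. In this proof $\nabla_yP$
denotes all the fields $\nabla_{y_j}u_{y_k}$. Integration by parts and
\eqref{curv} give
$$\|\nabla_yP\|^2\lesssim\Big\|\sum_j\nabla_{y_j}u_{y_j}\Big\|^2+\|P\|_4^4
\lesssim\|\tau\|^2+\|P\|_4^4,$$
where we used \eqref{eq} and \eqref{Qell}. The two dimensional inequality
on each plane $x=\mathrm{const}$ gives
$$\|P\|_4^4\lesssim\Big(\sup_x\int|P|^2dy\Big)\|\nabla_yP\|^2
\lesssim\eta^2\|\nabla_yP\|^2 .$$
Hence $\|P\|_4^2\lesssim\eta\|\tau\|$ and $g\lesssim\|\tau\|\lesssim\eta$.
Since $\nabla_xP=\nabla_yQ-u_1P$, we also see that $\E_2$ is comparable to
$\E+\|\tau\|^2$.

Now \eqref{key} gives $\E(t)+\int_0^t\|\tau\|^2\lesssim\E(0)$. As
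$\|\tau\|_4\lesssim\|\tau\|_{H^1}$, \eqref{tau} gives
$\frac d{dt}\|\tau\|^2\lesssim\E+\|\tau\|^2$. Integrate this from $0$ if
$t\le1$. If $t>1$, integrate from $t'$ and average over $t'\in[t-1,t]$. We
find $\E_2(t)\le C\E_2(0)$, with $C$ independent of $\eta$. A continuity
argument and Remark \ref{local} conclude the proof.
\end{proof}

From now on $d=2$. We set
$$\mu=\E^{1/2},\qquad \rho^2=\|\tau\|^2+\mu\|\tau\|.$$

\begin{lemma}\label{lemell}
If $\E$ is small enough, then
$$\|P\|_4^2\lesssim\mu\rho,\qquad
\|Q\|_{H^1}+\|\nabla_yP\|\lesssim\|\tau\|+\mu\rho\lesssim\rho,\qquad
\sup_y(\|P\|_x+\|Q\|_x)\lesssim\rho .$$
In particular $g\lesssim\rho$, and $\E_2$ is comparable to $\E+\|\tau\|^2$.
\end{lemma}

\begin{proof}
By \eqref{ell} and \eqref{eq},
$$\partial_y(\|P\|_x^2-\|Q\|_x^2)=2\int(P\cdot\nabla_yP-Q\cdot\ell P)\,dx
=2\int P\cdot\tau\,dx .$$
Since $\sup_y\|Q\|_x^2\le2\|Q\|\|\nabla Q\|$, it follows that
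\begin{equation}\label{sup}
\sup_y(\|P\|_x^2+\|Q\|_x^2)\lesssim\|Q\|\|\nabla Q\|+\mu\|\tau\| .
\end{equation}
From $\nabla_xP=\nabla_yQ-u_1P$ we get
$\sup_x|P|^2\le2\|P\|_x(\|P\|_x+\|\nabla_yQ\|_x)$. Multiply by $\|P\|_x^2$
and integrate in $y$. Using $\|Q\|\lesssim\mu$,
$$\|P\|_4^4\lesssim(\|Q\|\|\nabla Q\|+\mu\|\tau\|)(\mu^2+\mu\|\nabla Q\|)
\lesssim\mu^2(\|Q\|_{H^1}^2+\rho^2).$$
For small $\mu$, this and \eqref{Qell} give the first estimate. The others
follow from \eqref{Qell}, \eqref{eq} and \eqref{sup}.
\end{proof}

\begin{lemma}\label{lemsmooth}
If $\E(t_0)$ is small enough, the solution exists on $[t_0,t_0+1]$, and on
this interval
$$\E(t)+\int_{t_0}^t\|\tau\|^2+(t-t_0)\|\tau(t)\|^2\lesssim\E(t_0),\qquad
\|\tau(t)\|^2\lesssim\E(t_0)+\|\tau(t_0)\|^2 .$$
\end{lemma}

\begin{proof}
By \eqref{energy}, $\E'+\frac12\|\tau\|^2\le\E$, which bounds the first two
terms. By \eqref{tau}, Lemma \ref{lemell} and
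$\|\tau\|_4^2\lesssim\|\tau\|\|\nabla\tau\|$,
$$\frac d{dt}\|\tau\|^2\lesssim\E+(1+\|\tau\|^2)\|\tau\|^2 .$$
Gronwall's lemma gives $\|\tau(t)\|^2\lesssim\E(t_0)+\|\tau(t')\|^2$ for
$t_0\le t'\le t$. Take $t'=t_0$, or average over $t'$. Existence follows
from Remark \ref{local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\eps=\|w(0)\|_{H^1}$, so that $\E(0)\lesssim\eps^2$. Consider a time
interval starting at $0$ on which $\E\le\eta^2$, with $\eta$ small, and set
$Y(t)=\int_0^t(\E+\|\tau\|^2)$. By \eqref{key} and Lemma \ref{lemell},
\begin{equation}\label{t1a}
\E(t)+\int_0^t\|\tau\|^2\lesssim\eps^2+\eta^2Y(t).
\end{equation}
Dividing \eqref{Qpar} by $\|Q\|$, we get
$$\frac d{dt}\|Q\|+c\|Q\|\lesssim\|P\|_4^2(1+\|\nabla Q\|)
\lesssim\E+\|\tau\|^2 .$$
The other two terms of $g$ are $O(\mu\rho)$. Hence
$\int_0^tg\lesssim\eps+Y(t)$.

Next we estimate $\|w\|$. Let $W=M_0-(M_0\cdot v)v$. Then $|W|\le|w|\le2$
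and $M_0\cdot v=1-\frac12|w|^2$. Using $M_0'=N(M_0)$, one computes
$$\nabla_yW=-(M_0\cdot v)P,\qquad
\ell W=-(M_0\cdot v)Q+\tfrac12|w|^2N+w_1W .$$
Since $v_t=a\tau-\delta Q$ is tangent,
$$\frac12\frac d{dt}\|w\|^2=-\int v_t\cdot W
=\int\big(aQ\cdot\ell W+aP\cdot\nabla_yW+\delta Q\cdot W\big)
\le-2\E+Cg\|w\| .$$
Therefore $\|w(t)\|^2+\int_0^t\E\lesssim(\eps+Y(t))^2$. With \eqref{t1a},
this gives $Y\lesssim\eps^2+\eta^2Y+Y^2$. For $\eta$ and then $\eps_0$
small, a continuity argument shows that the solution is global and that
$Y+\E+\|w\|^2\lesssim\eps^2$. By \eqref{H2}, the $H^1$ estimate is proved.

As $\E$ is integrable and $\E'\le\E$, we have $\E(t)\to0$. Then
$\E_2(t)\to0$ by Lemmas \ref{lemell} and \ref{lemsmooth}. By \eqref{H2}, it
remains to prove that $\|w(t)\|\to0$. Let $\Pi_\nu$ be the Fourier
projection in $y$ on $|\xi|\le\nu$. Then
$\|w-\Pi_\nu w\|\le\|P\|/\nu\to0$. Moreover
$$w_t=\partial_x(aQ)+\partial_y(aP)+O(|Q|+|Q|^2+|P|^2),$$
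so that $|\frac d{dt}\|\Pi_\nu w\|^2|\lesssim\E+g$, uniformly in $\nu$.
Thus, for every $t_1$,
$$\limsup_{t\to\infty}\|w(t)\|^2\le\|\Pi_\nu w(t_1)\|^2
+C\int_{t_1}^\infty(\E+g).$$
We let $\nu\to0$ and then $t_1\to\infty$.
\end{proof}

\subsection{Reduction to a complex Burgers equation}

We define the slope of the wall by
$$p(t,y)=\frac12\int\big(P\cdot N+i\,P\cdot Ju_x\big)\,dx .$$
This choice makes $p$ satisfy an exact conservation law.

\begin{proposition}\label{red}
Let $\eps$ be small enough, and assume that $\E+\|\tau\|^2\le\eps^2$ on
$I=[t_0,t_1]$. Set $\mu_0=\mu(t_0)$. Then $\|p\|\lesssim\mu$ and
\begin{equation}\label{burgers}
p_t=ap_{yy}+\partial_y\Big(\frac\delta2p^2+r\Big)
\end{equation}
on $I$, and for every $t\in I$,
\begin{gather}
\int_{t_0}^t\|r\|^2\lesssim\|Q(t_0)\|^2+\eps^2\mu_0^2
+\eps^2\int_{t_0}^t\|\tau\|^2,\label{estr}\\
\E(t)+\int_{t_0}^t\|\tau\|^2\lesssim\mu_0^2
+\Big|\int_{t_0}^t\!\int\delta\,\bar p^2p_y\Big| .\label{estE}
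\end{gather}
The constants do not depend on $I$ or on the admissible control.
\end{proposition}

\begin{proof}
We have $\|\tau\|\le\rho\lesssim\eps$ and $\rho^2\lesssim\eps\|\tau\|$.
Lemma \ref{lemell} is used throughout. We denote by $O_2(\rho^2)$ any term
whose $L^2$ norm is $O(\rho^2)$.

\smallskip
\emph{Step 1: estimates at fixed $y$.}
Since $\int N\cdot u_x\,dx=2$ and $\|Q\|_x\lesssim\eps$,
\begin{equation}\label{Nnorm}
\|N\|_x^2=2-\int N\cdot Q\,dx=2+O(\|Q\|_x).
\end{equation}
We claim that every tangent field $Z$ of class $H^1$ in $x$ satisfies
\begin{equation}\label{poinc}
\|Z\|_x\lesssim\|\ell Z\|_x+\Big|\int\langle Z,N\rangle\,dx\Big| .
\end{equation}
Indeed, \eqref{ell} gives $\|\ell^*Z\|_x^2\ge\frac12\|Z\|_x^2$ for all $Z$.
So the range of $\ell^*$ is $(\ker\ell)^\perp$, and
$\operatorname{dist}(Z,\ker\ell)\le\sqrt2\|\ell Z\|_x$. The kernel of
$\ell$ has complex dimension at most one. As $\ell N=-u_1Q$, it is spanned
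by a field at distance $O(\eps)$ from $N$. The claim follows.

\smallskip
\emph{Step 2: the conservation law.}
Set $\tilde p=\frac12\int(P\cdot u_x+i\,P\cdot JN)\,dx$. Both $p$ and
$\tilde p$ differ from $\frac12\int\langle P,N\rangle dx$ by the integral
of a term which is bilinear in $(P,Q)$. Hence
\begin{equation}\label{pp}
\|p\|\lesssim\mu,\qquad\|p\|_\infty\lesssim\rho,\qquad
\|p-\tilde p\|_{H^1}\lesssim\rho^2 .
\end{equation}
The products of $\tau-\nabla_yP=\nabla_xu_x+u_1N$ with $u_x$ and $JN$ are
the $x$-derivatives of $\frac12(|u_x|^2+u_1^2)$ and $u_x\cdot JN$. Also
$P\cdot\nabla_yu_x=\frac12\partial_x|P|^2$ and $P\cdot J\nabla_yN=0$.
Therefore
\begin{equation}\label{py}
\tilde p_y=\frac12\int(\tau\cdot u_x+i\,\tau\cdot JN)\,dx
=\frac12\int\langle\tau,N\rangle\,dx+\frac12\int\tau\cdot Q\,dx,
\end{equation}
and in particular $\|\tilde p_y\|+\|p_y\|\lesssim\|\tau\|$.

Next, $P\cdot N=\partial_yu_1$, $u_t\cdot N=\partial_tu_1$, and
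$$\partial_t(u_y\cdot Ju_x)-\partial_y(u_t\cdot Ju_x)
=\partial_x(u_y\cdot Ju_t).$$
It follows that $p_t=F_y$, where
$$F=\frac12\int(u_t\cdot N+i\,u_t\cdot Ju_x)\,dx
=\frac12\int\big(\langle u_t,N\rangle+i\,u_t\cdot JQ\big)dx .$$
Insert $u_t=a(\tau+\delta N)$, and use \eqref{Nnorm}, \eqref{py} and the
identity $-a\,(N\cdot Q)+i\,(aN)\cdot JQ=-\langle Q,N\rangle$. We obtain
\begin{equation}\label{flux}
F=a\delta+a\tilde p_y-\frac\delta2\int\langle Q,N\rangle\,dx
+O(\|\tau\|_x\|Q\|_x).
\end{equation}
The last term is $O_2(\rho^2)$, and $\|F-a\delta\|\lesssim\rho$.

\smallskip
\emph{Step 3: the leading part of $P$.}
Fix $\chi\in C_c^\infty(\R)$ with integral one, and let $q=\chi*p$, the
convolution being in $y$. Since $q_t=\chi'*(F-a\delta)$, Step 2 gives
\begin{equation}\label{q}
\|q\|_\infty+\|q_y\|_\infty+\|q_y\|_{H^1}+\|q_t\|+\|p-q\|\lesssim\rho,
\qquad q^2=p^2+O_2(\rho^2).
\end{equation}
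Set $\tilde P=P-qN$. By \eqref{curv}, \eqref{ell} and \eqref{Nnorm},
\begin{gather*}
\ell\tilde P=\nabla_yQ+qu_1Q,\qquad
\nabla_y\tilde P=\nabla_yP-q_yN+qu_1P,\\
\int\langle\tilde P,N\rangle\,dx=2(p-q)+O(\rho\|Q\|_x).
\end{gather*}
These three quantities have $L^2$ norm $O(\rho)$. By \eqref{poinc},
$\|\tilde P\|_{H^1}\lesssim\rho$. The embeddings of $H^1$ in $L^4$ and
$L^8$ then give
\begin{equation}\label{source}
\langle P,N\rangle P=q^2|N|^2N+O_2(\rho^2),\qquad\Gamma=O_2(\rho^2).
\end{equation}

\emph{Step 4: the leading part of $Q$.}
Set $S=\frac12q^2N$ and $\tilde Q=Q+S$. From \eqref{curv} we get
\begin{gather*}
\nabla_tN=-au_1(\tau+\delta N),\qquad\nabla_yN=-u_1P,\qquad
\nabla_y^2N=-(N\cdot P)P-u_1\nabla_yP,\\
\nabla_x^2N=(1-2|N|^2)N+O(|Q|+|Q|^2+|\nabla Q|).
\end{gather*}
Together with \eqref{q}, these formulas show that each of
$$\nabla_tS+a\delta u_1S,\qquad\nabla_y^2S,\qquad
\nabla_x^2S-S+q^2|N|^2N$$
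is $O_2(\rho^2)$. Combining this with \eqref{QP}, \eqref{elltau} and
\eqref{source}, we see that the quadratic source cancels, whatever the
control:
$$\nabla_t\tilde Q=a\big(\nabla^2\tilde Q-(1+\delta u_1)\tilde Q\big)
+O_2(\rho^2).$$
Hence
$\frac d{dt}\|\tilde Q\|^2+(1-\delta_0)\|\tilde Q\|^2\lesssim\eps^2\|\tau\|^2$.
Since $\|S(t_0)\|\lesssim\eps\mu_0$,
\begin{equation}\label{Qtilde}
\int_{t_0}^t\|\tilde Q\|^2\lesssim\|Q(t_0)\|^2+\eps^2\mu_0^2
+\eps^2\int_{t_0}^t\|\tau\|^2 .
\end{equation}

\emph{Step 5: conclusion.}
Insert $Q=\tilde Q-\frac12q^2N$ in \eqref{flux}. By \eqref{Nnorm},
\eqref{pp} and \eqref{q},
$$F=a\delta+ap_y+\frac\delta2p^2+r,\qquad
\|r\|\lesssim\|\tilde Q\|+\eps\|\tau\| .$$
This proves \eqref{burgers} and \eqref{estr}. In the same way, by
\eqref{py},
$$\int\tau\cdot Q=\int\tau\cdot\tilde Q
-\re\int\bar q^2\Big(\tilde p_y-\frac12\int\tau\cdot Q\,dx\Big)dy .$$
Dropping the inner integral and replacing $q^2$ by $p^2$ produce errors
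$O(\rho^2\|\tau\|)$. So does the replacement of $\tilde p_y$ by $p_y$,
after an integration by parts. Thus \eqref{energy} becomes
$$\E'=-\|\tau\|^2-\delta\re\int\bar p^2p_y\,dy
+O\big(\|\tau\|\|\tilde Q\|+\eps\|\tau\|^2\big).$$
Integrating and using \eqref{Qtilde}, we obtain \eqref{estE}.
\end{proof}

\subsection{Robustness properties, and proof of Theorem \ref{thm3} (i)}

We need estimates for \eqref{burgers} which involve the control only
through the H\"older seminorm of exponent $3/4$ of $s$ on $I=[t_0,t_1]$. We
denote this seminorm by $[s]_I$. For a function of $(t,y)\in\R^2$ with
Fourier transform $\hat f(\omega,\xi)$, set
$$\|f\|_X^2=\iint(|\omega|+\xi^2)|\hat f|^2\,d\omega\,d\xi .$$
A Lipschitz map $f:I\to H^2(\R,\C)$ is extended to a function $f^I$ on
$\R^2$, equal to $\mathrm e^{a(t_0-t)\partial_y^2}f(t_0)$ for $t<t_0$ and
to $\mathrm e^{a(t-t_1)\partial_y^2}f(t_1)$ for $t>t_1$. We set
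$$\|f\|_I=\sup_{t\in I}\|f(t)\|+\|f^I\|_X .$$
This norm controls $\|f_y\|_{L^2(I\times\R)}$, and is invariant under the
scaling $f\mapsto L^{-1/2}f(t/L^2,y/L)$.

\begin{lemma}\label{lemX}
Let $f_1,f_2,f_3,z$ be Lipschitz maps from $I$ to $H^2(\R,\C)$. Then
\begin{equation}\label{tri}
\Big|\int_I\int\delta\,f_1f_2\,\partial_yf_3\Big|
\lesssim[s]_I\|f_1\|_I\|f_2\|_I\|f_3\|_I .
\end{equation}
If $z_t=az_{yy}+\partial_y\Pi(\delta f_1f_2+r)$ on $I$, where $\Pi$ is the
identity or a Fourier projection in $y$, then
\begin{equation}\label{lin}
\|z\|_I\lesssim\|z(t_0)\|+\|r\|_{L^2(I\times\R)}
+[s]_I\|f_1\|_I\|f_2\|_I .
\end{equation}
The constants do not depend on $I$.
\end{lemma}

\begin{proof}
We first show that, for $f_j\in L^2(\R^2)$ with finite $X$ norms,
\begin{equation}\label{triX}
\Big|\int_I\int\delta\,f_1f_2\,\partial_yf_3\Big|
\lesssim[s]_I\|f_1\|_X\|f_2\|_X\|f_3\|_X .
\end{equation}
Decompose each function into pieces $f_\lambda$, $\lambda\in2^{\mathbb Z}$,
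with spectrum in $\lambda^2\le|\omega|+\xi^2<4\lambda^2$. The numbers
$\lambda\|f_\lambda\|_{L^2}$ form a square summable sequence whose norm is
comparable to $\|f\|_X$, and
$\|f_\lambda\|_\infty\lesssim\lambda^{3/2}\|f_\lambda\|_{L^2}$.

Take one piece of each function, and call their indices
$\lambda_1\ge\lambda_2\ge\lambda_3$ in decreasing order. Their product has
time frequencies $O(\lambda_1^2)$. So $\delta\mathbf 1_I$ may be replaced
by its convolution with $\lambda_1^2\phi(\lambda_1^2t)$, for a fixed
Schwartz function $\phi$. Since $\delta\mathbf 1_I$ is the derivative of a
function with H\"older seminorm $[s]_I$, this convolution is
$O([s]_I\lambda_1^{1/2})$. Only space frequencies with zero sum contribute,
so the derivative costs $O(\lambda_2)$. We estimate the piece of index
$\lambda_3$ in $L^\infty$ and the other two in $L^2$. Up to a constant, the
contribution is at most
$$[s]_I\,\lambda_1^{1/2}\lambda_2\,\frac{A_{\lambda_1}}{\lambda_1}\,
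\frac{B_{\lambda_2}}{\lambda_2}\,\lambda_3^{1/2}C_{\lambda_3}
=[s]_I\Big(\frac{\lambda_3}{\lambda_1}\Big)^{1/2}
A_{\lambda_1}B_{\lambda_2}C_{\lambda_3},$$
where $A,B,C$ are the three sequences in some order. Summation in
$\lambda_3$ leaves the factor $(\lambda_2/\lambda_1)^{1/2}\sup C$, and
Young's inequality for sequences gives \eqref{triX}.

The extensions $f_j^I$ belong to $L^2(\R^2)$ once the frequencies
$|\xi|<\nu$ are removed. As $\nu\to0$, the truncated functions converge in
$C(I,H^1)$. Hence \eqref{triX} applies to the extensions, and \eqref{tri}
follows.

On $\R^2$ we have
$$(\partial_t-a\partial_y^2)z^I=\partial_y\big(\mathbf 1_I\Pi(\delta f_1f_2+r)
-2a\mathbf 1_{t<t_0}\partial_yz^I\big),$$
and $\|\mathbf 1_{t<t_0}\partial_yz^I\|_{L^2}\le\|z(t_0)\|$. The modulus of
the symbol $i\omega+a\xi^2$ is comparable to $|\omega|+\xi^2$. So
$\|z^I\|_X$ is controlled by the dual norm of the right-hand side, which
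\eqref{triX} bounds as in \eqref{lin}. Finally,
$$\|z(t)\|^2\le\|z(t_0)\|^2
+2\Big|\int_{t_0}^t\!\int(\delta f_1f_2+r)\,\partial_y\overline{\Pi z}\Big|,$$
and we apply \eqref{triX} on $[t_0,t]$ to $f_1^I$, $f_2^I$ and
$\overline{\Pi z^I}$.
\end{proof}

\begin{lemma}\label{apriori}
There exists $c_1>0$ such that, if the hypotheses of Proposition \ref{red}
hold and $\eps[s]_I\le c_1$, then
$$\sup_I\E+\int_I\|\tau\|^2+\|p\|_I^2\lesssim\E(t_0).$$
\end{lemma}

\begin{proof}
Set $Y(t)=\|p\|_{[t_0,t]}$. Then $Y(t_0)\lesssim\mu_0$. The function $Y$ is
continuous, because the difference of the extensions associated with $t'$
and $t$ solves the heat equation above with right-hand side
$\partial_y(\mathbf 1_{[t',t]}(\frac\delta2p^2+r))$. By \eqref{estE} and
\eqref{tri},
$$\E(t)+\int_{t_0}^t\|\tau\|^2\lesssim\mu_0^2+[s]_IY^3 .$$
Then \eqref{lin} and \eqref{estr} give
$Y\lesssim\mu_0+\eps([s]_IY)^{1/2}Y+[s]_IY^2$. Thus $Y\lesssim\mu_0$ as
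long as $[s]_IY$ is below a small constant. Since $[s]_I\mu_0\le c_1$, this
remains true on all of $I$ if $c_1$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3} (i)]
Lemma \ref{lemsmooth} gives the result on $[t_0,t_0+1]$, with
$\E(t_0+1)\lesssim\eps^2$. Suppose that $\E\le K_0\eps^2$ on $[t_0,t_1]$,
where $t_0+1<t_1\le T$. The same lemma gives
$\E+\|\tau\|^2\le CK_0\eps^2$ on $I=[t_0+1,t_1]$. If $\eps_0$ and $c_0$ are
small in terms of $K_0$, Lemma \ref{apriori} applies on $I$, and
\begin{equation}\label{diss}
\sup_{[t_0,t_1]}\E+\int_{t_0}^{t_1}\|\tau\|^2\le C'\eps^2,
\end{equation}
where $C'\ge1$ does not depend on $K_0$. We take $K_0=2C'$ and conclude by
continuity.
\end{proof}

\begin{remark}\label{rempos}
The position of the section $y$ of the wall is
$\sigma(t,y)=-\frac12\int(u_1-\tanh x)\,dx$. Consider a constant control as
in Theorem \ref{thm3} (i), with $T\ge1$ and $\E(0)\le\eps^2$. The error
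$f(y)=\sigma(T,y)-\sigma(0,y)+s(T)$ equals
$-\frac12\int_0^T\!\int v_t\cdot N\,dx\,dt$. We have
$\|N\|_x\le\sqrt2+\|Q\|_x$ and
$\|Q\|\lesssim\|\tau\|+\eps^{3/2}\|\tau\|^{1/2}$. By \eqref{diss},
$$\|f\|\lesssim\int_0^T(1+\rho)(\|\tau\|+|\delta|\|Q\|)\,dt
\lesssim\eps T^{1/2}+\eps^2|\delta|T^{3/4}\lesssim\eps T^{1/2}.$$
Since $|\sigma_y|\le\|P\|_x\|N\|_x$, the oscillation of $f$ on an interval
of length $\sqrt T$ is $O(\eps T^{1/4})$. Averaging on such an interval
gives $\|f\|_\infty\lesssim\eps T^{1/4}$.
\end{remark}

\subsection{Instability properties, and proof of Theorems \ref{thm2} (ii)
and \ref{thm3} (ii)}

We first construct one wave packet whose energy is multiplied by a
prescribed factor. We then place many copies of it along the wall.

\begin{proposition}\label{packet}
Let $K\ge1$ and $\gamma\in(\frac34,1]$. There exist $A,\kappa_0>0$ with the
following property. Consider an admissible control on an interval
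$I=[t_0,t_0+T]$, set $D=|s(t_0+T)-s(t_0)|$ and $\kappa=DT^{-3/4}$, and
assume that
\begin{equation}\label{window}
\kappa\ge\kappa_0,\qquad
|s(t)-s(t')|\le D\Big(\frac{|t-t'|}T\Big)^\gamma\quad\text{for }t,t'\in I .
\end{equation}
Then there is a solution on an interval $[t_0,t_1]\subset I$, with
$u(t_0)\in\SS$, such that
$$\E(t_0)=(A/\kappa)^2,\qquad\E_2(t_0)\le C\E(t_0),\qquad
\E(t_1)>K\E(t_0),$$
where $C$ does not depend on $K$ or $\gamma$.
\end{proposition}

\begin{proof}
We may take $t_0=0$. We shall choose $A$, then an integer $m$, and then
$\kappa_0$. Set $\mu_0=A/\kappa$ and $L=\sqrt T$. Since $D\le T$, we have
$L\ge\kappa^2$. So $L\ge1$, and $\mu_0$ is as small as we wish, if
$\kappa_0$ is large.

Fix $\varphi$ with $\|\varphi\|=1$ and
$\hat\varphi\in C_c^\infty((1,\frac32))$. Let
$p_0(y)=\mu_0L^{-1/2}\varphi(y/L)$, and let $\zeta$ be the primitive of
$p_0$ in the Schwartz class. The initial datum is
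$$u(0,x,y)=R_{-\im\zeta(y)}M_0(x+\re\zeta(y)).$$
It belongs to $\SS$, and satisfies $Q=0$, $P=p_0N$ and
$\tau=(p_0'-u_1p_0^2)N$. Hence $p(0)=p_0$, $\E(0)=\mu_0^2$ and
$\|\tau(0)\|\lesssim\mu_0$, which gives the bound on $\E_2(0)$.

Suppose that $\E$ never exceeds $K\mu_0^2$ in $I$. By Lemma
\ref{lemsmooth}, the solution exists on $I$, and
$\E+\|\tau\|^2\le\eps^2$ with $\eps^2=CK\mu_0^2$. Divide $I$ into $m$ equal
intervals $I_j$. By \eqref{window},
$$\eps[s]_{I_j}\le\eps\kappa\,m^{\frac34-\gamma}
=\sqrt{CK}\,A\,m^{\frac34-\gamma},$$
and we choose $m$ so that this is a sufficiently small constant. Lemma
\ref{apriori} gives $\|p\|_{I_j}\lesssim\eps$ and
$\int_I\|\tau\|^2\lesssim m\eps^2$. Since $Q(0)=0$, \eqref{estr} gives
\begin{equation}\label{rsmall}
\|r\|_{L^2(I\times\R)}\lesssim\sqrt m\,\eps^2 .
\end{equation}

We show that the frequencies $\xi<2/L$ evolve almost linearly. Let $\Pi$ be
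the Fourier projection on $(-\infty,2/L)$, and set
$$b=\mathrm e^{at\partial_y^2}p_0,\qquad z=\Pi p-b .$$
The function $p-z=b+(1-\Pi)p$ has its spectrum in $[1/L,\infty)$, so
$\Pi((p-z)^2)=0$. As $p^2=(p-z)^2+z(2p-z)$,
$$z_t=az_{yy}+\partial_y\Pi\Big(\frac\delta2z(2p-z)+r\Big),\qquad z(0)=0 .$$
We have $\|2p-z\|_{I_j}\lesssim\eps$. Therefore the last term of
\eqref{lin} on $I_j$ is absorbed by the left-hand side. By \eqref{rsmall}
and induction on $j$,
\begin{equation}\label{zsmall}
\|z\|_{I_j}\le C_m\eps^2\qquad(1\le j\le m).
\end{equation}

Now we look at the second harmonic. Set
$\psi=\partial_y(b^2)/\|\partial_y(b^2)\|^2$. By scaling,
$$\psi(t,y)=\mu_0^{-2}T^{3/4}\,L^{-1/2}\Psi(t/T,y/L),$$
where $\Psi$ is a fixed smooth map from $[0,1]$ to the Schwartz class.
Consequently
\begin{equation}\label{psi}
\sup_I\|\psi\|+\int_I(\|\psi_t\|+\|\psi_{yy}\|)\le C\mu_0^{-2}T^{3/4},
\qquad\|\psi\|_{I_j}\le C_m\mu_0^{-2}T^{3/4}.
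\end{equation}
The spectrum of $\psi$ lies in $(2/L,3/L)$, and that of $(p-z)^2-b^2$ in
$[3/L,\infty)$. Denoting by $(\cdot,\cdot)$ the Hermitian product of
$L^2(\R)$, we thus have $(\partial_y((p-z)^2),\psi)=1$. Equation
\eqref{burgers} gives
$$\frac\delta2=\frac d{dt}(p,\psi)-(p,\psi_t+\bar a\psi_{yy})
+\Big(\frac\delta2z(2p-z)+r,\ \psi_y\Big).$$
Integrate over $I$. For the first two terms we use \eqref{psi} and
$\|p\|\lesssim\sqrt K\mu_0$. For the last one we use \eqref{tri} on each
$I_j$, together with \eqref{rsmall}, \eqref{zsmall} and \eqref{psi}. We
find
$$\frac D2\le\mu_0^{-2}T^{3/4}\big(C_*\sqrt K\mu_0+C_mK\mu_0^2\big),
\qquad\text{that is,}\qquad\frac A2\le C_*\sqrt K+C_mK\mu_0,$$
where $C_*$ does not depend on $A$, $m$ or $K$. With $A=4C_*\sqrt K$, this
is a contradiction when $\kappa_0$ is large.
\end{proof}

\begin{lemma}\label{copies}
Let $u$ be a solution on $[t_0,t_1]$ with $u(t_0)\in\SS$, and let $n\ge1$
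be an integer. For large $\lambda$ there are solutions $u^\lambda$ on
$[t_0,t_1]$, with the same control and with data in $\SS$, such that
$\E(u^\lambda(t))\to n\E(u(t))$ and $\E_2(u^\lambda(t))\to n\E_2(u(t))$ for
each $t$, as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
Set $w^{(j)}=w(t,x,y-j\lambda)$ and $w^\lambda=\sum_{j=1}^nw^{(j)}$. Then
$w^\lambda$ solves \eqref{eqw} up to a residual $f^\lambda$. This residual
is a finite sum of products, each containing two factors with different
translations. So $f^\lambda\to0$ in $L^\infty(t_0,t_1;H^k)$ for every $k$.
The same holds for
$|M_0+w^\lambda|^2-1=\sum_{j\ne j'}w^{(j)}\cdot w^{(j')}$.

Let $M_0+w^\lambda+z$ be the solution, in the moving frame, which is equal
to $(M_0+w^\lambda)/|M_0+w^\lambda|$ at time $t_0$. Then $z(t_0)\to0$ in
$H^3$. The principal part of the equation for $z$ is
$\Delta z-\beta(M_0+w^\lambda+z)\wedge\Delta z$, and $w^\lambda$ is bounded
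in every $H^k$. As long as $\|z\|_{H^3}\le1$, the $H^3$ energy estimate
therefore gives
$$\frac d{dt}\|z\|_{H^3}^2\le C\big(\|z\|_{H^3}^2+\|f^\lambda\|_{H^3}^2\big),$$
with $C$ depending on $u$ and $n$ but not on $\lambda$. For large $\lambda$
the solution thus exists on $[t_0,t_1]$, and $z\to0$ in $H^3$ uniformly in
time. Its fields $P$, $Q$, $\nabla P$, $\nabla Q$ are, up to $o(1)$ in
$L^2$, sums of $n$ translates of those of $u$. These translates are
asymptotically orthogonal, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2} (ii)]
Take $\delta_0=|\delta|$. For any $K$, the constant control satisfies
\eqref{window} on $[0,T]$ with $\gamma=1$ and $\kappa=|\delta|T^{1/4}$,
once $T$ is large. The initial energy $\mu_0^2$ in Proposition
\ref{packet} tends to zero as $T\to\infty$. So we can choose $n$ with
$\eps/4\le Cn\mu_0^2\le\eps/2$, where $C$ is the constant of that
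proposition. Lemma \ref{copies} gives a solution with $\E_2(0)\le\eps$ and
$\E(t_1)\ge K\eps/(4C)$. It suffices to take $K\ge4C/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3} (ii)]
We may assume that $s$ is not constant. As $s$ is Lipschitz and $\gamma<1$,
the supremum defining $[s]_\gamma$ is attained at the endpoints of an
interval $I$. Call $T_I$ its length and $D_I$ the corresponding
displacement, and set $\kappa=D_IT_I^{-3/4}$. By maximality, the second
condition in \eqref{window} holds on $I$.

Let $A$ and $\kappa_0$ be given by Proposition \ref{packet} with $2K$ in
place of $K$, and suppose that $\kappa\ge\max(\kappa_0,2A/\eps)$. Then
$\mu_0=A/\kappa\le\eps/2$, and there is an integer $n$ with
$\frac34\eps^2\le n\mu_0^2<\eps^2$. Lemma \ref{copies} gives a solution
whose energy starts below $\eps^2$ and exceeds $K\eps^2$ within $I$. This
contradicts robustness. Hence $\kappa\le C(K,\gamma)/\eps$. Since
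$D_I\le T_I$,
$$[s]_\gamma=\frac{D_I}{T_I^\gamma}
=\kappa^{4(1-\gamma)}\Big(\frac{D_I}{T_I}\Big)^{4\gamma-3}
\le\Big(\frac{C(K,\gamma)}\eps\Big)^{4(1-\gamma)} .$$
For a constant control we apply the same argument on $I=[0,T]$, with
$\gamma=1$ in \eqref{window}, and observe that $\kappa=[s]_{3/4}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm3} (i), the control $\delta=D/T$ is admissible and
robust as soon as $T\ge D/\delta_0$ and $T\ge(\eps D/c_0)^{4/3}$. This
gives the upper bound. Conversely, a robust control with $|s(T)|=D$ has
$T\ge D$, and $\eps^4D\le C(K,\gamma)(\eps^4T)^\gamma$ by Theorem
\ref{thm3} (ii). The lower bound follows with $1/\gamma=\frac43-\eta$, or
with $\gamma=\frac34$ for constant controls.
\end{proof}

\end{document}
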